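# How Many Latent Variables Can Be Identified Without Faithfulness?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the edge weights of a linear non-Gaussian causal model are generic, three observed variables can identify arbitrarily many latent ones. We ask how many latent variables $n$ observed variables can identify if identification must succeed at every choice of nonzero weights. The maximum is less than $2^n$, and an explicit construction reaches $2^{n-O(\log^* n)}$. Getting this many requires deep latent structure. With latent depth at most $h$, the maximum is $\exp\Theta(n^{h/(h+1)})$ when the competing explanations range over all linear models, and it remains subexponential when they must be acyclic. In the acyclic case we also show that deciding identifiability at every weight is $\forall\mathbb R$-complete, even with four latent variables.

## 1 Introduction

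Adams, Hansen and Zhang [1] study when a partially observed linear acyclic model is the unique sparsest explanation of its mixing matrix. They prove that two graphical conditions are necessary. The same conditions are sufficient if the weights are *bottleneck faithful*, meaning that no submatrix of total effects loses rank through cancellation. Almost all weights have this property.

These conditions put no limit on the number of latent variables (Example 1). But faithfulness is an assumption about the effects of variables that are never seen, and it becomes more demanding as more of them are added. It is natural to ask how much latent structure the graph alone can guarantee:

*How many latent variables can a graph with $n$ observed variables have, if it is identified at every choice of nonzero weights?*

We show that the answer is finite, and that asymptotically each further observed variable doubles it. Causal relations among the latent variables turn out to help. Latent variables with only observed children can number $\exp\Theta(\sqrt n)$, two layers allow $\exp\Theta(n^{2/3})$, and every further layer raises the exponent.

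Section 2 gives the definitions, Section 3 the results, and Section 4 the related work. All proofs are in Section 5.

## 2 Problem setup

Let $G$ be a DAG on $\mathcal V=\mathcal X\cup\mathcal L$, where $\mathcal X$ consists of $n$ observed variables and $\mathcal L$ of the latent ones. Write $\mathrm{Ch}(v)$ for the children of $v$, and put $N(v)=\mathrm{Ch}(v)\cup\{v\}$. We assume that every latent variable of $G$ has at least two children, since any other latent variable can be marginalized out without adding edges. The *depth* of $G$ is the largest number of vertices on a directed path inside $\mathcal L$.

As in [1], superscripts select columns and subscripts select rows. We write $\|\cdot\|_0$ for the number of nonzero entries. A *monomial* matrix has exactly one nonzero entry in each row and column. Logarithms are to base 2, and $\log^*$ is the iterated logarithm.

A *weighting* of $G$ is a real matrix $\mathbf F$ with $F^u_v\ne0$ exactly when $u\to v$. The model $\mathbf V=\mathbf F\mathbf V+\varepsilon$ gives
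$$\mathbf X=\mathbf M\varepsilon,\qquad \mathbf M=(\mathbf A^{-1})_{\mathcal X},\qquad \mathbf A=\mathbf I-\mathbf F .$$
Among mixtures with independent non-Gaussian noise terms and pairwise linearly independent columns, the distribution of $\mathbf X$ determines $\mathbf M$ up to the order and scale of its columns [2]. We therefore take this to be the available information.

A *rival* of $\mathbf F$ is a matrix $\tilde{\mathbf F}$ with zero diagonal such that $\mathbf I-\tilde{\mathbf F}$ is invertible, $\|\tilde{\mathbf F}\|_0\le\|\mathbf F\|_0$, and its mixing matrix is $\mathbf M\mathbf Q$ for some monomial $\mathbf Q$. A rival is *trivial* if it arises from $\mathbf F$ by relabeling and rescaling latent variables.

**Definition 1.** $G$ is *globally identifiable* if every rival of every weighting is trivial. It is *globally identifiable among DAGs* if every acyclic rival of every weighting is trivial.

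The second notion is identification in the sense of [1], required at all weights. The first is stronger, because it also excludes explanations with feedback. Either one forces the columns of $\mathbf M$ to be pairwise independent (Lemma 1), so [2] applies at every weighting.

For comparison we recall the two conditions of [1].

- The *bottleneck condition* says that $\mathrm{Ch}(v)$ is the unique smallest set meeting all directed paths from $\mathrm{Ch}(v)$ to $\mathcal X$, for every $v$.
- *Strong non-redundancy* says that $\mathrm{Ch}(l)\not\subseteq N(v)$ for every latent $l$ and every $v\neq l$.

**Example 1.** Let $n=3$, with observed indices taken modulo 3. Set $L_0=X_1$ and $\mathrm{Ch}(L_k)=\{L_{k-1},X_{k+1}\}$ for $1\le k\le m$. Two distinct sets $N(v)$ share at most one element, so strong non-redundancy holds. For $k\ge2$, there are paths from $L_{k-1}$ to $X_k$ and to $X_{k-1}$ that meet only at $L_{k-1}$, so the bottleneck condition holds. By [1, Theorem 3], this graph is identified at generic weights for every $m$.

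**Example 2.** Give each pair among three observed variables its own latent parent. Both conditions hold. If the latent columns of $\mathbf M$ are $(1,-1,0)$, $(0,1,-1)$ and $(1,0,-1)$, however, the third latent variable can equally well be a parent of the other two. This graph is not globally identifiable in either sense.

## 3 The number of identifiable latent variables

Let $\Lambda(n)$ be the largest number of latent variables in a globally identifiable graph with $n$ observed variables. Let $\Lambda_h(n)$ be the same maximum over graphs of depth at most $h$. Define $\Lambda^{\rm dag}(n)$ and $\Lambda_h^{\rm dag}(n)$ likewise for identifiability among DAGs.

**Theorem 1.** *We have*
$$2^{\,n-O(\log^* n)}\le\Lambda(n)\le\Lambda^{\rm dag}(n)\le 2^n-n-1 .$$
*The lower bound is attained by explicit graphs in which each latent variable has two children and the observed variables have none.*

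Thus knowing that the truth is acyclic has almost no effect on the maximum. Bounding the depth has a large effect.

**Theorem 2.** *For every fixed $h\ge1$,*
$$\log\Lambda_h(n)=\Theta\big(n^{h/(h+1)}\big).$$
*The same lower bound holds for $\Lambda_h^{\rm dag}$, and $\log\Lambda_h^{\rm dag}(n)=O\big(n^{1-2^{-h}}\big)$.*

The upper bounds allow arbitrary degrees and arbitrary edges out of observed variables. For $h=1$, both notions give $\exp\Theta(\sqrt n)$.

Our bounds among DAGs do not come from a characterization of the graphs concerned. The last theorem shows the obstacle to finding one. Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the solvability of real polynomial equations and inequalities, and that $\forall\mathbb R$ consists of their complements.

**Theorem 3.** *Deciding global identifiability among DAGs is $\forall\mathbb R$-complete. This holds even for graphs that satisfy both conditions of [1] and have only four latent variables, all without parents.*

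Unless $\mathrm{NP}=\exists\mathbb R$, faithfulness in [1] therefore cannot be replaced by an exact graphical condition whose violations have certificates checkable in polynomial time.

## 4 Relation to existing work

The closest work is [1]. Dai et al. [3] characterize when two graphs with latent variables and cycles define the same set of distributions. This compares whole models and does not address uniqueness at exceptional weights. Anandkumar et al. [4] identify latent structure as the sparsest basis of a subspace, assuming expansion and generic weights, and Lemma 1 takes the same viewpoint. The term "global identifiability" follows Drton et al. [5], who study the parameters of a known mixed graph. We know of no earlier bounds on the quantities in Theorems 1 and 2.

Several of our tools are standard.

- Lemma 2 adapts the unique-neighbor and stopping-set arguments of coding theory [6, 7]. Lemma 5 is the usual random construction of expanders.
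- Counting sums modulo 2 is the sphere-packing argument. It is used for related set systems in [8] and for colored trees in [9]. Lemma 6 uses the passage to a spread subfamily from work on sunflowers [10].
- The tree behind Theorem 1 starts from the binomial tree, which has $2^k$ vertices and can be edge-colored with $k$ colors so that every path has a uniquely occurring color [11]. We need two such colors on every path. We obtain the second from parity checks placed by the ruler coloring of intervals [12], and we reuse the check colors so that they cost only $O(\log^* n)$ observed variables.
- Theorem 3 reduces from matroid representability [13]. It uses the exchange of an observed and a latent noise term, which goes back to [14].

## 5 Proofs

For $J\subseteq\mathcal V$, let $U(J)$ be the set of variables that belong to $N(j)$ for exactly one $j\in J$. Column $\mathbf A^j$ has support $N(j)$, so
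$$\operatorname{supp}(c)=J\quad\Longrightarrow\quad \operatorname{supp}(\mathbf Ac)\supseteq U(J). \tag{1}$$

### 5.1 Rivals as column operations

Call $\mathbf B=\mathbf A\mathbf C$ a *substitute* if $\mathbf C$ is invertible, $\mathbf C_{\mathcal X}=\mathbf I_{\mathcal X}$, and $\|\mathbf B\|_0\le\|\mathbf A\|_0$. The condition on $\mathbf C_{\mathcal X}$ is equivalent to $\mathbf M\mathbf B=\mathbf I_{\mathcal X}$. A substitute is *proper* if $\mathbf C$ is not monomial. It is *triangular* if separate row and column permutations make it a triangular matrix.

**Lemma 1.** *$G$ is globally identifiable if and only if no weighting has a proper substitute. It is globally identifiable among DAGs if and only if no weighting has a proper triangular substitute. In either case, the columns of $\mathbf M$ are pairwise independent at every weighting.*

*Proof.* Since $\mathbf M\mathbf A=\mathbf I_{\mathcal X}$, the kernel of $\mathbf M$ is spanned by the latent columns of $\mathbf A$.

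Suppose two columns of $\mathbf M$ are dependent. Then $\|\mathbf Ac\|_0\le2$ for some nonzero $c$ with support $J\subseteq\mathcal L$. We have $|J|\ge2$, because latent columns have at least three nonzero entries. Choose $r\in J$ with no proper ancestor in $J$, and scale so that $c_r=1$. Then $\mathbf Ac$ equals 1 at $r$ and vanishes at all proper ancestors of $r$. Replacing $\mathbf A^r$ by $\mathbf Ac$ gives an acyclic model with the same mixing matrix and fewer edges. This yields both a nontrivial acyclic rival and a proper triangular substitute.

Now suppose the columns are pairwise independent. A rival with mixing matrix $\mathbf M\mathbf Q$ gives the substitute $\mathbf B=\mathbf Q(\mathbf I-\tilde{\mathbf F})$. Conversely, given a substitute $\mathbf B$, let $\mathbf Q$ retain the entries of one nonzero term of $\det\mathbf B$. Then $\tilde{\mathbf F}=\mathbf I-\mathbf Q^{-1}\mathbf B$ is a rival. It is acyclic exactly when $\mathbf B$ is triangular.

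If $\mathbf C$ is monomial, then $\det \mathbf B$ has a single nonzero term. Hence $\mathbf Q=\mathbf C$, and the rival is trivial. If the rival is trivial, then $\tilde{\mathbf F}=\mathbf Q_0^{-1}\mathbf F\mathbf Q_0$ for a monomial $\mathbf Q_0$ fixing the observed coordinates. Then $\mathbf M\mathbf Q=\mathbf M\mathbf Q_0$, so $\mathbf Q=\mathbf Q_0$ by pairwise independence, and $\mathbf C=\mathbf Q_0$ is monomial. □

**Lemma 2.** *Consider pairs $(v,J)$ with $v\in J$, $|J|\ge2$ and $J-\{v\}\subseteq\mathcal L$, and the inequality*
$$|U(J)|>|N(v)|. \tag{2}$$

*(a) $G$ is globally identifiable if and only if (2) holds for all such pairs. If the observed variables have no children, it suffices to check $J\subseteq\mathcal L$.*

*(b) If $G$ is globally identifiable among DAGs, then (2) holds whenever $J$ contains no proper ancestor of $v$.*

*Proof.* Let $\mathbf A\mathbf C$ be a substitute. The block $\mathbf C_{\mathcal L}^{\mathcal L}$ is invertible, so after permuting the latent columns we may assume that $\mathbf C$ has nonzero diagonal. Under (2), statement (1) gives $\|\mathbf A\mathbf C^v\|_0\ge|N(v)|$, with equality only if $\mathbf C^v$ has support $\{v\}$. Summing over $v$ shows that $\mathbf C$ is monomial.

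Suppose instead that $(v,J)$ violates (2). Every row of $\mathbf A^J$ contains at most one diagonal entry of $\mathbf A$, and different rows involve different weights. We can therefore choose nonzero weights so that each row with at least two nonzero entries sums to zero. Then $\sum_{j\in J}\mathbf A^j$ has support $U(J)$, and putting it in place of $\mathbf A^v$ gives a proper substitute. If $J$ contains no proper ancestor of $v$, the new column equals 1 at $v$ and vanishes at its proper ancestors, so the substitute is triangular.

Finally, let $v$ be observed and childless, and assume (2) for subsets of $\mathcal L$. Then $|U(J)|\ge|U(J-\{v\})|-1\ge2>|N(v)|$. □

For the upper bounds we work modulo 2. Let $e_v\in\mathbb F_2^{\mathcal V}$ be the unit vectors, and let $a_l$ be the indicator vector of $N(l)$. Let $\mathcal K$ be the span of the $a_l$ with $l\in\mathcal L$, and let $\pi$ be the quotient map by $\mathcal K$. By acyclicity, the quotient can be identified with $\mathbb F_2^{\mathcal X}$. As in (1), the support of $\sum_{l\in J}a_l$ contains $U(J)$.

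### 5.2 Proof of Theorem 1 and its lemmas

**Upper bound:** Let $G$ be globally identifiable among DAGs. Every nonempty $J\subseteq\mathcal L$ has a member with no proper ancestor in $J$. Hence $|U(J)|\ge3$, by Lemma 2(b) if $|J|\geq 2$ and directly otherwise. So every nonzero vector in $\mathcal K$ has at least three nonzero entries. The vectors $\pi(e_v)$ are therefore distinct and nonzero, and $|\mathcal V|\le2^n-1$.

**Lower bound:** We first reduce to a coloring problem. In an edge-colored tree, call a color *unique* in a set of edges if it occurs there exactly once. Call the tree *good* if every path with at least two edges has two unique colors, and every subtree with exactly three leaves has a unique color.

**Lemma 3.** *A good tree with $m$ edges and at most $n-1$ colors gives a globally identifiable graph with $n$ observed and $m$ latent variables.*

*Proof.* Root the tree. The observed variables are the root and the $n-1$ colors. Every other vertex is a latent variable with two children: its predecessor in the tree, and the color of the edge to that predecessor.

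A set $J\subseteq\mathcal L$ corresponds to a forest of edges, and $U(J)$ consists of the leaves and the unique colors of that forest. By Lemma 2(a), we need $|U(J)|\ge4$ when $|J|\ge2$. This is clear if the forest has at least four leaves. Otherwise it is a path or a tree with three leaves, and goodness supplies the remaining elements. □

**Lemma 4.** *Let $k_1,\dots,k_r\ge2$ satisfy $k_{i+1}\ge4\lceil\log k_i\rceil$ for $i<r$. There is a good tree with at least $2^{k_1+\dots+k_r}$ edges and at most*
$$k_1+\dots+k_r+4r+4\lceil\log k_r\rceil$$
*colors.*

*Proof.* We grow the tree downward in $r$ stages. Stage $i$ has steps $s=1,\dots,k_i$. For $s<k_i$ let $\rho_i(s)$ be the exponent of 2 in $s$, and put $\rho_i(k_i)=\infty$. On every interval of steps, $\rho_i$ attains its maximum exactly once.

We maintain a *frontier*, which initially consists of the root. Step $s$ of stage $i$ has three rounds.

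1. **The $\delta$-round.** Each frontier vertex gets a new successor, by an edge of color $\delta(i,s)$. Both vertices belong to the new frontier. Each frontier vertex now has a word $x\in\{0,1\}^s$, where $x_u=1$ if its path from the root uses a $\delta$-edge of step $u$ of this stage.
2. **The $\alpha$-round.** Each frontier vertex gets a new successor, which replaces it in the frontier and inherits its word. The edge has color $\alpha(i,\rho_i(s),b)$, where $b=x_1+\dots+x_s \bmod 2$.
3. **The $\beta$-round.** This is the same as the $\alpha$-round, with color $\beta(i,\rho_i(s),b)$.

Call the $\alpha$- and $\beta$-colors with finite second argument *temporary*. Stage $i$ has at most $4\lceil\log k_i\rceil$ of them. Different symbols denote different colors, with one exception: for $i<r$, the temporary colors of stage $i$ are reused, injectively, as $\delta$-colors of stage $i+1$.

This gives the stated number of colors. The frontier doubles at each step, which gives the stated number of edges. It remains to prove that the tree is good.

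Let $S$ be a subtree, let $y$ be its top vertex, and let $i$ be the earliest stage in which $S$ has an edge. We use three observations.

- **(i)** The path from $y$ to a vertex $z$ below it has an edge in every $\alpha$- and $\beta$-round after the creation of $y$, up to and including the creation of $z$.
- **(ii)** Within $S$, the color $\delta(i,s)$ occurs only in its own round, since its only other use is in stage $i-1$. A color with second argument $\infty$ occurs in only one round of the whole tree.
- **(iii)** Suppose $S$ has an $\alpha$-edge in stage $i$. By (i), the steps of stage $i$ with such an edge form an interval. Let $t$ maximize $\rho_i$ on this interval. Then the colors $\alpha(i,\rho_i(t),\cdot)$ occur in $S$ only in the $\alpha$-round of step $t$. For $t=k_i$ this is (ii). For $t<k_i$, observation (i) shows that $S$ does not reach the next stage, where these colors are reused. The same holds for $\beta$.

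*Downward paths.* Such a path has at most one edge per round. By (ii) and (iii), each of the types $\delta,\alpha,\beta$ present in its stage-$i$ part contributes a unique color. In particular, every nonempty downward path has a unique color.

Consecutive edges have different types, so we obtain two unique colors if $S$ has at least two edges in stage $i$. If $S$ has only one edge there and then continues, that edge belongs to the final $\beta$-round of stage $i$, by (i). Its color is unique by (ii), and the rest of the path supplies a second unique color.

*Other paths.* Here $y$ has two successors in $S$, joined to it by the $\delta$-edge and the $\alpha$-edge of some step $s$ of stage $i$. The color $\delta(i,s)$ is unique.

Take $t\ge s$ from (iii). If $S$ has one $\alpha$-edge at step $t$, or two with different colors, we have a second unique color. Otherwise both legs of $S$ reach this round, with words $x,x'\in\{0,1\}^t$ of equal parity. These words agree before position $s$ and differ at $s$. They must therefore also differ at some $u$ with $s<u\le t$, and $\delta(i,u)$ is a second unique color.

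*Subtrees with three leaves.* Let $z$ be the highest vertex with two successors in $S$. The part of $S$ above $z$ is a downward path, possibly empty. If the $\delta$-edge leaving $z$ belongs to stage $i$, it is the only edge of $S$ in its round, and its color is unique by (ii). Otherwise the path above $z$ contains an edge of the final $\beta$-round of stage $i$, by (i). This is the only edge of $S$ in that round, and again (ii) applies. □

To finish the proof of Theorem 1, let $n$ be large. Put $m_0=n$ and $m_i=4\lceil\log m_{i-1}\rceil$, and let $r$ be the first index with $m_r\le20$. Then $r=O(\log^* n)$. Take
$$k_1=n-1-4r-(m_1+\dots+m_r),\qquad k_i=m_{i-1}\quad(2\le i\le r).$$
Lemma 4 gives a good tree with at most $n-1$ colors and at least $2^{n-4r-21}$ edges. Now apply Lemma 3. □

### 5.3 Proof of Theorem 2 and its lemmas

Implied constants may depend on $h$, and $n$ is large. We begin with one lemma for each direction.

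**Lemma 5.** *Let $d$ be a positive multiple of 32. Suppose $b=\lfloor m/d\rfloor\ge2^{32}k$ and $m'\le(b/k)^{d/16}$. Then $m'$ parents can each be given $d$ children among $m$ vertices so that, for every set $S$ of at most $k$ parents, at least $\frac34d|S|$ vertices have exactly one parent in $S$.*

*Proof.* Form $d$ disjoint blocks of size $b$, and let each parent independently choose a uniform child in each block. Reveal the $ds$ choices of a set of $s\le k$ parents in order. Each repeats an earlier choice with conditional probability at most $k/b$. The probability that some such set has at least $ds/8$ repeats is therefore at most
$$\sum_{s=1}^k\Big(m'\,2^d(k/b)^{d/8}\Big)^s\le\sum_{s\ge1}2^{-ds}<1 .$$
With fewer than $ds/8$ repeats, fewer than $ds/4$ choices land on vertices that are chosen more than once. □

**Lemma 6.** *Let $\mathcal A$ be a family of $q$ distinct sets of size at most $w$, where $w\geq1$. The sums modulo 2 of $t$ members of $\mathcal A$, with repetition allowed, take at least*
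$$\left(\frac{q}{2(2t^2w)^w}\right)^t$$
*distinct values.*

*Proof.* Put $R=2tw$, and let $\mathcal A_Z$ denote the members containing $Z$. Choose $Z$ maximal under inclusion subject to $|\mathcal A_Z|\ge qR^{-|Z|}$. Then $|Z|\le w$, and each element outside $Z$ lies in at most $|\mathcal A_Z|/R$ members of $\mathcal A_Z$.

Choose $t$ members of $\mathcal A_Z$ in succession, pairwise disjoint outside $Z$. At each step at most half of $\mathcal A_Z$ is excluded, so there are at least $(q/(2R^w))^t$ such sequences. The sum of a sequence determines its union outside $Z$. This union has at most $tw$ elements, so it arises from at most $t^{tw}$ sequences. □

**Lower bound:** Let $d$ be the largest multiple of 32 with $2^{32}d(d+1)^h\le n$, and put $k=(d+1)^h$. Then $d=\Theta(n^{1/(h+1)})$. Let layer 0 be $\mathcal X$, and give the latent layers $1,\dots,h$ the sizes
$$n_1=2^d,\qquad n_{i+1}=n_i^{d/32}.$$
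Lemma 5 lets us connect each layer to the one below it. For layer 1 this follows from the choice of $d$. For the higher layers it follows from $\lfloor n_i/d\rfloor/k\ge\sqrt{n_i}\ge2^{32}$. The top layer satisfies
$$\log n_h=d(d/32)^{h-1}=\Omega\big(n^{h/(h+1)}\big).$$

We verify (2). Suppose $J\subseteq\mathcal L$ has $|J|\ge2$ and $|U(J)|\le d+1$, and let $J_i$ be its part in layer $i$. Every member of $J_i$ lies in $U(J)$ or has a parent in $J_{i+1}$. Each is therefore reached from a member of $U(J)$ in layer $i$ or above, so $|J_i|\le(d+1)d^{h-i}\le k$. Thus the conclusion of Lemma 5 applies to every $J_i$.

Let $i$ be the lowest layer meeting $J$. Every vertex with exactly one parent in $J_i$ belongs to $U(J)$, so $\frac34d|J_i|\le d+1$. Hence $J_i$ is a single variable $l$, and its $d$ children lie in $U(J)$. There are two cases.

- If $J_{i+1}\ne\varnothing$, at least $\frac34d-1\ge2$ vertices of layer $i$ also lie in $U(J)$.
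- If $J_{i+1}=\varnothing$, then $U(J)$ also contains $l$ and a highest member of $J$, which is different from $l$.

In both cases $|U(J)|\ge d+2$, a contradiction. By Lemma 2(a), the graph is globally identifiable.

**Upper bound:** Let $G$ be globally identifiable, of depth at most $h$. Its degrees may vary widely, so we count the latent variables one degree scale at a time.

For a power of two $d\ge2$, let $H_d$ be the set of latent variables with at least $d$ children. Let $\mathcal K_d$ be the span of the $a_l$ with $l\in\mathcal L-H_d$. For latent $v$, start from $e_v$ and repeatedly replace a variable in $\mathcal L-H_d$ by the sum of its children. This gives
$$e_v\equiv s_d(v)+x_d(v)\pmod{\mathcal K_d},$$
with $s_d(v)$ supported on $H_d$ and $x_d(v)$ supported on $\mathcal X$. A representative supported on $H_d\cup\mathcal X$ is unique, because by acyclicity every nonzero vector in $\mathcal K_d$ has a nonzero entry in $\mathcal L-H_d$.

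The expansion tree has branching less than $d$. Its leaves have depth at most $h$, and its latent leaves have depth at most $h-1$. Therefore
$$\|s_d(v)\|_0\le d^{h-1},\qquad\|x_d(v)\|_0\le d^h .$$

Put $t=d/2$. For latent variables $v_i$ and $v_i'$, we claim that
$$\sum_{i=1}^t\pi(e_{v_i})=\sum_{i=1}^t\pi(e_{v_i'})\quad\Longrightarrow\quad\sum_{i=1}^ts_d(v_i)=\sum_{i=1}^ts_d(v_i'). \tag{3}$$
Indeed, the hypothesis says that $\sum_i(e_{v_i}+e_{v_i'})=\sum_{l\in J}a_l$ for some $J\subseteq\mathcal L$. This vector has at most $d$ nonzero entries. If $J$ met $H_d$, it would have at least $d+1$, by Lemma 2(a) if $|J|\ge2$ and directly otherwise. So the vector lies in $\mathcal K_d$, and uniqueness of representatives gives (3).

Now take any $P\subseteq\mathcal L$. Suppose that $s_d$ takes $q$ values on $P$, and that the $t$-fold sums of the vectors $\pi(e_v)$, $v\in P$, take at most $\Sigma$ values. By (3) and Lemma 6 with $w=d^{h-1}$,
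$$\log q\le\frac{\log\Sigma}{t}+O(d^{h-1}\log d). \tag{4}$$

Let $D$ be the largest power of two not exceeding $n^{1/(h+1)}$. Apply (4) with $d=D$, $P=\mathcal L$ and $\Sigma=2^n$. It shows that $s_D$ takes at most $2^{O(D^h)}$ values.

Next let $d\le D/2$, and let $P$ be a set on which $s_{2d}$ is constant. Each $t$-fold sum is then a fixed vector plus a vector of $\mathbb F_2^{\mathcal X}$ with at most $k=t(2d)^h$ nonzero entries. Since $d^{h+1}\le k\le n<(2D)^{h+1}$, we may take $\Sigma=(en/k)^k$, and (4) gives
$$\log q=O\big(d^h(1+\log(D/d))\big).$$

Finally, $s_2(v)=e_v$. So the sequence $s_D(v),s_{D/2}(v),\dots,s_2(v)$ determines $v$, and we have bounded the number of choices for each term given the preceding one. Hence
$$\log|\mathcal L|=O\Big(D^h\sum_{j\ge0}2^{-jh}(1+j)\Big)=O\big(n^{h/(h+1)}\big).$$

**Upper bound among DAGs:** Now assume only global identifiability among DAGs. No variable $v$ has more than $n$ children. Otherwise $\ker\mathbf M$ would contain a nonzero vector supported on $\mathrm{Ch}(v)$, and subtracting a multiple of it from $\mathbf A^v$ would delete an edge. Consequently only $O(n^{h+1})$ latent variables have an observed ancestor. Call the other latent variables *free*.

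The *height* of a latent variable is the number of vertices on a longest latent path starting from it. Let $p_i$ count the variables that are observed or have height at most $i$. We show by induction that $\log p_i=O(n^{1-2^{-i}})$.

No free variable of height 1 is an ancestor of another. By Lemma 2, these variables, their outgoing edges and $\mathcal X$ form a globally identifiable graph of depth at most 1. The bound just proved gives $\log p_1=O(\sqrt n)$.

For $i\ge2$, put $t=\lceil n^{2^{-i}}\rceil$. Distinct latent variables have distinct sets of children, since their images under $\pi$ are distinct. So at most $(p_{i-1}+1)^{2t}$ variables of height $i$ have fewer than $2t$ children.

Let $P$ be the set of free variables of height $i$ with at least $2t$ children. Suppose two distinct $t$-subsets of $P$ have the same sum under $\pi$. Their symmetric difference is then the support of $\sum_{l\in J}a_l$ for some nonempty $J\subseteq\mathcal L$. A member $r$ of $J$ of greatest height lies in $U(J)$, and hence in $P$. Being free, it has no proper ancestor in $J$. By Lemma 2(b), or directly if $J=\{r\}$, we get $2t\ge|U(J)|\ge|N(r)|>2t$, a contradiction.

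Thus $\binom{|P|}{t}\le2^n$, so $|P|\le t2^{n/t}$. Altogether,
$$\log p_i=O(t\log p_{i-1}+n/t)=O\big(n^{1-2^{-i}}\big).\qquad\square$$

### 5.4 Proof of Theorem 3

The existence of a weighting with a proper triangular substitute can be written as an existential sentence over the reals of polynomial length. By Lemma 1, the problem therefore lies in $\forall\mathbb R$.

**The source problem:** It is $\exists\mathbb R$-complete to decide whether a rank-3 matroid, given by its independent sets, is representable over $\mathbb R$ [13]. Delete the loops, and form a pattern with a row for each element $z$ and a column for each independent pair $\{a,b\}$. Mark an entry as nonzero when $\{a,b,z\}$ is a basis. This pattern has no zero row or column.

The matroid is representable if and only if some real matrix of rank at most 3 has exactly this support. Given a representation, take the $3\times3$ determinants as entries. Conversely, factor such a matrix through $\mathbb R^3$, obtaining a vector for each row and each column. The rows of a basis contain a nonsingular diagonal submatrix, so their vectors are independent. A dependent triple lies in the closure of an independent pair, so its vectors are orthogonal to a nonzero column vector and are dependent.

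Repeat every column of the pattern twice, which does not change the answer. Write $Z$ for the set of rows and $Z_1,\dots,Z_m$ for the column supports.

**The graph:** The latent variables are $h_1,h_2,h_3,g$. The observed variables are $w_1,w_2,w_3,u,w$, the set $Y=\{v_1,\dots,v_m\}$, and disjoint childless sets $Z,P_0,P_1,P_2,P_3$. The edges are as follows.

| Variable | Children |
|---|---|
| $h_i$ | $\{w_i\}\cup Z\cup P_i$ |
| $g$ | $\{w\}\cup Y\cup P_0$ |
| $w_i$ | $\{u\}$ |
| $u$ | $\{w\}\cup Y$ |
| $w$ | $Y$ |
| $v_k$ | $Z_k\cup P_1\cup P_2\cup P_3$ |

The sizes are
$$|P_1|=|P_2|=|P_3|=q=|Z|+m+8,\qquad |P_0|=m+\Gamma/2,\qquad \Gamma=\sum_k\big(|N(v_k)|-7\big).$$
Here $\Gamma$ is even and $|P_0|\ge q$. Every child is observed, so the bottleneck condition holds. Strong non-redundancy can be read from the table.

We show that some weighting has a proper triangular substitute exactly when the pattern has a realization of rank at most 3.

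**From a realization to a substitute:** Write the realization as $\mathbf S\mathbf T$, where $\mathbf S$ has three columns. No row of $\mathbf S$ or column of $\mathbf T$ vanishes, so a generic change of basis makes all their entries nonzero.

Give the edges out of $w$ weight $-1$, and let $\mathbf A^{h_i}_Z=\mathbf S^i$. Give weight 1 to all other edges not leaving $Y$. Choose the edges leaving $v_k$ so that $\mathbf A^{v_k}$ agrees with $\sum_iT_i^k\mathbf A^{h_i}$ on $Z\cup P_1\cup P_2\cup P_3$. This is a weighting of the graph. Set
$$\mathbf B^{v_k}=\mathbf A^{v_k}-\sum_iT^k_i\mathbf A^{h_i},\qquad \mathbf B^w=\mathbf A^w+\mathbf A^g,\qquad \mathbf B^u=\mathbf A^u-\mathbf A^g,$$
and keep the other columns.

The new supports are $\{v_k,h_1,h_2,h_3,w_1,w_2,w_3\}$, $\{g\}\cup P_0$ and $\{u,g\}\cup P_0$, respectively. The columns in $Y$ lose $\Gamma$ nonzero entries in total, and columns $u$ and $w$ each gain $\Gamma/2$. Order the rows as $w,Y,(h_i),(w_i),u,g$ and the columns as $g,Y,(h_i),(w_i),u,w$, followed in both cases by the childless variables. Then $\mathbf B$ is lower triangular, so it is a proper triangular substitute.

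**From a substitute to a realization:** Let $\mathbf B=\mathbf A\mathbf C$ be a proper triangular substitute for some weighting. Permute the latent columns so that $\mathbf C$ has nonzero diagonal. Say that column $j$ *uses* the latent variable $l$ if $C^j_l\neq0$, and that it is *changed* if it uses some $l\ne j$.

A changed column outside $Y$ gains nonzero entries. If it is latent, its support contains its own block $P_i$ and another block. If it is observed, it has at least $q-1>m+2$ nonzero entries.

Each column $v_k$ has at least seven nonzero entries. If it uses $g$ or omits some $h_i$, its support contains a whole block. Otherwise its support contains $v_k$ and all the $h_i$ and $w_i$. In particular, if it has exactly seven, then $\mathbf A_Z^{v_k}$ is a combination of the three vectors $\mathbf A_Z^{h_i}$. It suffices to show that this holds for every $k$.

Since $\mathbf B$ is proper and $\|\mathbf B\|_0\le\|\mathbf A\|_0$, some changed column $v_k$ gains no entries. It must use some $h_i$, as otherwise its support would contain $\mathrm{Ch}(v_k)\cup P_0$. Fix this $k$ and put
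$$R=\{v_k,h_1,h_2,h_3,w_1,w_2,w_3,u,w\},\qquad R^+=R\cup\{g\}.$$
In an invertible triangular matrix, every nonempty set of rows meets the support of some column exactly once. For both $R$ and $R^+$, the following columns cannot do so.

- A column using $h_i$ is nonzero at $h_i$ and at $w_i$, unless it is column $w_i$. In that case it is nonzero at $h_i$ and $u$.
- A column $w_i$ using none of $h_1,h_2,h_3$ is nonzero at $w_i$ and $u$.
- Every remaining column other than $u$ and $w$ meets $R^+$ either in $\varnothing$ or in $\{g,w,v_k\}$.

The only candidates are thus column $u$, if it equals $\mathbf A^u+\lambda\mathbf A^g$, and column $w$, if it equals $\mathbf A^w+\mu\mathbf A^g$.

The first meets $R^+$ at $u$, and also at $g$ if $\lambda\neq0$ or at $w$ if $\lambda=0$. So column $w$ must meet $R^+$ exactly once. This forces $\mu\ne0$, with the single entry at $g$. Column $w$ then vanishes on $R$, so column $u$ must meet $R$ exactly once, which forces $\lambda\ne0$.

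The supports of these two columns therefore contain $\{g\}\cup P_0$ and $\{u,g\}\cup P_0$. Together they gain at least $\Gamma$ entries. Only the columns in $Y$ can compensate, and only if each has exactly seven nonzero entries. Hence $\mathbf A_Z^Y$ has rank at most 3, and it realizes the pattern. □

**Remark:** Acyclicity of the rivals is essential to this hardness. By Lemma 2(a), global identifiability against all rivals can be decided in polynomial time when the number of latent variables is fixed.

## 6 Discussion

Faithfulness is what allows a fixed set of observed variables to identify latent structures of unbounded size. Without it, nearly $2^n$ latent variables can still be identified, but only in graphs whose depth grows with $n$.

Two gaps remain. We do not know whether the factor $2^{O(\log^* n)}$ in Theorem 1 is necessary. For $h\ge2$, we have also not determined the exact depth exponent when rivals must be acyclic.

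All our results concern identification from the exact mixing matrix. They apply directly to non-Gaussian noise, and make no claim about sample size. For Gaussian noise with heterogeneous variances, recovering the mixing matrix is an additional requirement.

## References

[1] J. Adams, N. R. Hansen, and K. Zhang. Identification of partially observed linear causal models: Graphical conditions for the non-Gaussian and heterogeneous cases. *Advances in Neural Information Processing Systems*, 34, 2021, with supplementary material.

[2] J. Eriksson and V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters*, 11(7):601–604, 2004.

[3] H. Dai, I. Albrecht, P. Spirtes, and K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. *ICLR*, 2026. arXiv:2603.04780.

[4] A. Anandkumar, D. Hsu, A. Javanmard, and S. M. Kakade. Learning topic models and latent Bayesian networks under expansion constraints. arXiv:1209.5350.

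[5] M. Drton, R. Foygel, and S. Sullivant. Global identifiability of linear structural equation models. *Annals of Statistics*, 39(2), 2011.

[6] M. Sipser and D. A. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 42(6), 1996.

[7] C. Di, D. Proietti, I. E. Telatar, T. J. Richardson, and R. L. Urbanke. Finite-length analysis of low-density parity-check codes on the binary erasure channel. *IEEE Transactions on Information Theory*, 48(6), 2002.

[8] N. Alon, E. Fachini, and J. Körner. Locally thin set families. *Combinatorics, Probability and Computing*, 9(6), 2000.

[9] D. P. Bunde, K. Milans, D. B. West, and H. Wu. Parity and strong parity edge-coloring of graphs. *Congressus Numerantium*, 187, 2007.

[10] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3), 2021.

[11] H. Chang, M. Ji, X. Li, and J. Zhang. Conflict-free connection of trees. arXiv:1712.10010.

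[12] G. Even, Z. Lotker, D. Ron, and S. Smorodinsky. Conflict-free colorings of simple geometric regions with applications to frequency assignment in cellular networks. *SIAM Journal on Computing*, 33(1), 2003.

[13] E. J. Kim, A. de Mesmay, and T. Miltzow. Representing matroids over the reals is $\exists\mathbb R$-complete. *Discrete Mathematics and Theoretical Computer Science*, 26(2), 2024. arXiv:2301.03221.

[14] P. O. Hoyer, S. Shimizu, A. J. Kerminen, and M. Palviainen. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *International Journal of Approximate Reasoning*, 49(2), 2008.
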